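# Sandwiched Compression with Small Networks: Repurposing Standard Codecs at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—A standard codec can carry an unrelated source when it is placed between two neural networks. Guleryuz *et al.* proved that such a sandwich reaches the distortion-rate function of the source at a rate penalty $D(p\|q)$, but their networks tabulate the codebook and have no size bound. We determine what small networks can do. For finite-state codecs such as idealized JPEG, adding quasi-linearly many weights to a stand-alone neural quantizer comes within $\epsilon$ bits in total of the best sandwich of any size. For arbitrary codecs, we build wrappers that do not depend on the codec. Their overhead is polynomial whenever the codec's own design source has a polynomial-size inpainting model. For every stationary design source, their penalty per pixel is the codec's redundancy on that source, whatever is being carried. Finally, we give a regular codec for which this payload is a sharp threshold: beyond it, carrying $k$ bits takes $2^{k/2}$ weights, up to polynomial factors.

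**Index Terms**—Sandwiched compression, rate-distortion theory, network size, shaping, coding into a source, inpainting

## I. Introduction

Standard codecs are cheap to run and hard to replace, so it is attractive to reuse them for content they were not designed for. The sandwich of Guleryuz *et al.* [1] does this with a neural pre-processor $f$, which turns the source into a *bottleneck image*, and a neural post-processor $g$, which reads the compressed version of that image.

The main theorem of [1] (Proposition 1 there) says that a sandwich can imitate any near-optimal rate-$R$ codec at rate $R+D(p\|q)+\epsilon$. Here $p$ is the index distribution of the imitated codec and $q$ is given by the codelengths of the standard codec. The theorem explicitly sets network complexity aside. Its proof applies universal approximation to a table with one entry per codeword, and the number of codewords is exponential in the image size. The table is also specific to one codec, whereas the experiments in [1] reuse one pair of networks across codecs.

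In this paper, we replace the table by small networks and show where this becomes impossible. Both of our constructions split the sandwich into a stand-alone codec for the source and a *modem* that moves its index through the standard codec. When the entropy coder is known, the modem lists its short codewords arithmetically. When the codec is a black box, the modem hides the index in an image of the kind on which the codec is known to work.

Later analysis of codec wrappers, such as [2], concerns training, and we know of no earlier size bound for the theorem of [1]. Our first modem is enumerative coding [3] in the divide-and-conquer form of shell mapping [4], with the bounded precision described in [5]. We adapt it to finite-state costs and variable-length inputs and bound its total circuit size. The optimal asymptotic cost per symbol for finite-state costs was found in [6].

The closest work to our second modem is by Agarwal, Sahai, and Mitter [7], [8]; see also [9]. They showed that a black box that conveys an i.i.d. or suitably mixing source $Y$ within distortion $\delta$ can convey about $R_Y(\delta)$ bits, where $R_Y$ is the rate-distortion function. Their random codebooks have exponential size. We reach this payload with polynomial size, given an inpainting model, and need no mixing. Efficient embedding in generative models is studied in [10], [11], but not with this payload against every distortion-constrained map. Our construction borrows the random order and pinning argument of Anari, Gao, and Rubinstein [12], the acceptance test of speculative sampling [13], concatenated codes [14], and random interleaving [15]. Our lower bound uses the counting method of [16], [17].

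The results are as follows, for a bottleneck image of $t$ tiles.

- For finite-state codecs, $t\,\mathrm{polylog}(t/\epsilon)$ additional weights achieve the optimal sandwich rate within $\epsilon$ bits. The case of a single tile contains Propositions 1 and 2 of [1].
- For arbitrary codecs, $t\,\mathrm{polylog}\,t$ copies of an inpainting model give codec-independent wrappers. Their penalty depends on the carried source only through its codeword lengths.
- For some regular codec, exceeding this payload requires exponentially many weights, and we find the exact exponent. Thus the theorem of [1] has no polynomial-size version in its full generality.

Section II fixes the setting. Section III presents the two sandwiches and Section IV the lower bound. Section V concludes. Proofs are in the Supplementary Material.

## II. Prelude: The Sandwich as a Quantizer Followed by a Modem

Logarithms are to base 2. A *network* is an acyclic graph of affine units, each optionally followed by a ReLU. Its *size* is its number of weights and biases. A Boolean circuit with $G$ gates is computed exactly, on binary inputs, by a network of size $O(G)$.

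As in [1], a codec is a triple $(\alpha,\beta,\gamma)$: a Borel encoder from vectors to finitely many indices, a decoder from indices to vectors, and a prefix code on the indices. It is *regular* if its cells are polyhedra with nonempty interior. We call the standard codec the *inner* codec. The sandwich is $(\alpha\circ f,\,g\circ\beta,\,\gamma)$.

Let $X$ be a source in $\mathbb R^n$ with distortion measure $d$. The codec to be imitated is the *outer* codec $(\alpha^*,\beta^*,\gamma^*)$. It has expected distortion $D^*$, expected rate $R$, and index distribution $p$, and we assume $d(X,\beta^*(k))\le d_{\max}$ for all $k$.

The strongest result of [1], its Proposition 2, takes $D^*$ within $\epsilon/2$ of the operational distortion-rate function $D(R)$. It gives networks with distortion at most $D(R)+\epsilon$ and rate at most
$$R+\min_\pi D(p\|q_\pi)+\epsilon,\qquad q_\pi(k)=2^{-|\gamma(\pi(k))|},\tag{1}$$
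where $\pi$ assigns distinct inner indices to the outer indices. Its proof also uses bounded distortion, and it needs distinct inner indices to have distinct reconstructions.

Every sandwich is itself a quantizer for $X$, so we separate the cost of quantizing $X$ from the cost of using the inner codec. Label the outer indices by distinct positive integers, and let $J$ be the label of $\alpha^*(X)$. We use two labelings. The *rank labeling* numbers the indices $1,2,\dots$ by decreasing probability. The *bitstream labeling* gives $k$ the integer whose binary digits are a 1 followed by $\gamma^*(k)$.

A *$\kappa$-realization* of the outer codec is a pair of networks $f_0,g_0$ with three properties. Except with probability $\kappa$, $f_0(X)$ is the vector of binary digits of $J$. The network $g_0$ maps the digits of each label to its reconstruction. For every binary vector $z$, $d(X,g_0(z))\le d_{\max}$.

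**Lemma 1.** *A $\kappa$-realization exists for every outer codec, every labeling, and every $\kappa>0$.*

*Proof.* See Section VI-A. ∎

We write $W^*$ for the size of the realization. It is the size of a stand-alone neural codec and does not involve the inner codec. The question is how much must be added to it.

## III. The Sandwich Architecture

### A. Sandwich for Finite-State Codecs

A *finite-state codec* splits its input into $t$ tiles in $\mathbb R^b$. Each tile is quantized separately into one of $M\ge2$ nonempty cells with distinct reconstructions. A machine with $S$ states and a fixed initial state reads the $t$ indices in order and emits at most $L$ bits for each. The quantizers and the machine's tables may depend on the position. Let $\ell_1\le\dots\le\ell_{M^t}$ be the sorted codelengths.

Every codec with distinct reconstructions has this form with $t=S=1$. A block transform codec with scalar quantizers and a table-driven entropy coder has this form with $b,M,S,L$ independent of the image size, once $O(t)$ weights are spent on undoing the transform. Baseline JPEG is an example if pixel rounding, clipping, and byte stuffing are ignored. Its state is the current zero run and the previous DC value.

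**Proposition 1** [Optimal Sandwich with Quasi-Linear Overhead]. *Let the inner codec be finite-state, let the outer codec have at most $M^t$ indices, and let $J$ be its rank label. Let $0<\kappa\le1/2$.*

*(a) From any $\kappa$-realization of size $W^*$ one obtains a sandwich of size*
$$W^*+t\,(S^2L+SM+Mb)\,\mathrm{polylog}(tSLM/\kappa)$$
*with distortion at most $D^*+2\kappa d_{\max}$ and rate at most $E\ell_J+2\kappa tL$. Here*
$$E\ell_J=H(p)+\min_\pi D(p\|q_\pi)\le R+\min_\pi D(p\|q_\pi).$$

*(b) Conversely, every sandwich with measurable $f$ and $g$ has rate at least $E\ell_J$ for some outer codec of the same distortion.*

*(c) Suppose that changing one tile index changes the codelength by at most $L'$, and that outer codewords have at most $(1-\theta)t\log M-2$ bits, where $\theta>0$. Then (a) also holds for a realization with the bitstream labeling, with the rate bound increased by*
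$$L'\Big(1+\frac{R-H(p)+3+\log(1+t\ln M)}{\theta\log M}\Big).$$

*Proof.* See Section VI-B. ∎

*Remark.* Taking $\kappa\le\epsilon/(4\max\{d_{\max},tL\})$ recovers (1), without regularity and with overhead $t\,\mathrm{polylog}(t/\kappa)$ for fixed $b,M,S,L$. Part (b), which is essentially Proposition 3 of [1], shows that larger networks gain nothing.

*Remark.* Part (c) shows that the work has not been hidden in sorting the indices. The bitstream of an existing neural codec can be used as it is. If its entropy coder is within $O(\log t)$ bits of $H(p)$, this costs $O(\log t)$ bits for the whole image.

### B. Sandwich for Arbitrary Codecs

Modern codecs use prediction, loop filters, and encoder searches that no small machine describes. We now assume only that the codec performs well on some source of its own.

Let tiles take values in a finite set $\mathcal B$ of $M\ge2$ vectors, and let all reconstructions lie in $\hat{\mathcal B}^t$ with $\hat{\mathcal B}$ finite. This holds when pixels have a fixed bit depth. Let $\rho\ge0$ be a distortion measure on tiles, extended to images by summation. A *design source* is any random image $Y\in\mathcal B^t$. Define
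$$C_Y(\delta)=H(Y)-\max\Big\{\sum_{i=1}^tH(Y_i\mid\hat Y_i):\ E\rho(Y,\hat Y)\le\delta\Big\},\tag{2}$$
where the maximum is over conditional laws of $\hat Y$ given $Y$. We consider only $\delta$ for which the constraint is feasible. A codec *passes the benchmark* $(Y,\delta,r)$ *with tolerance* $\eta$ if
$$\Pr\{\,|\gamma(\alpha(Y))|>r\ \text{ or }\ \rho(Y,\beta(\alpha(Y)))>\delta\,\}\le\eta .$$

An *inpainter* for $Y$ is a Boolean circuit that takes the tiles in a set $U$ and a position $i\notin U$, and returns a distribution on $\mathcal B$ with $\lceil3\log t\rceil$-bit entries. For each value of $|U|$, with $U$ and $i$ uniformly random, its expected total variation distance from the law of $Y_i$ given $Y_U$ must be at most $t^{-2}$. This is the task on which masked generative models are trained. For large $t$ every source has an inpainter of some size, and for sources with independent tiles it is a table of the marginals.

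**Proposition 2** [Codec-Independent Sandwich]. *Fix $\mathcal B,\hat{\mathcal B},\rho$, and $0<\epsilon<1$. There is $\eta>0$ such that the following holds for all large $t$. Let $(Y^j,\delta_j,r_j)$, $1\le j\le N\le t$, be benchmarks whose sources have inpainters of sizes $W_j$, and put*
$$\Delta(l)=\min\{\,r_j-l\ :\ l\le C_{Y^j}(\delta_j+\epsilon t)-\epsilon t\,\}.$$
*Let the outer codec have a $\kappa$-realization of size $W^*$ with the bitstream labeling, and let $\Delta$ be finite on its codeword lengths. Then there is a random pair of networks $(f,g)$ of size*
$$W^*+t\,\mathrm{polylog}(t)\sum_j(W_j+t)$$
*with the following property. Take any inner codec that has codelengths at most $\ell_{\max}$ and passes the benchmarks with tolerance $\eta$. With probability at least $1-\epsilon$ over $(f,g)$, the sandwich has distortion at most $D^*+(\epsilon+\kappa)d_{\max}$ and rate at most*
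$$R+E\,\Delta\big(|\gamma^*(\alpha^*(X))|\big)+(\epsilon+\kappa)\ell_{\max}.$$
*All implied constants depend only on $\mathcal B,\hat{\mathcal B},\rho,\epsilon$.*

*Proof.* See Section VI-C. ∎

The weights are drawn once and then fixed. Their law does not depend on the inner codec, so one draw serves any $K$ qualifying codecs with probability at least $1-K\epsilon$. A fixed-rate outer codec needs only one benchmark.

To interpret the penalty, let $R_Y(\delta)=\min\{I(Y;\hat Y):E\rho(Y,\hat Y)\le\delta\}$. The following comparison is essentially a bound of Wyner and Ziv [18].

**Lemma 2.** *For every design source,*
$$R_Y(\delta)-\Big(\sum_iH(Y_i)-H(Y)\Big)\le C_Y(\delta)\le R_Y(\delta).$$
*Let $Y$ be a stationary random field observed on a cube of $m$ pixels, and let the cube and its tiles have sides that are powers of two. For each $\epsilon>0$ there is a tile size for which the term in parentheses is at most $\epsilon m$ for all large $m$.*

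*Proof.* See Section VI-C. ∎

*Remark.* The per-pixel rate-distortion function of a stationary field is convex, hence continuous above the minimum distortion. At any such distortion level, a codec passing $(Y,\delta,r)$ can therefore carry $R_Y(\delta)-\epsilon m$ bits. For an outer codec of that fixed rate, the penalty $\Delta$ is $r-R_Y(\delta)+\epsilon m$, *the redundancy of the codec on its own source*. In particular, a codec that is asymptotically optimal for one stationary image model can be repurposed, at the same bit budget, for any source and distortion measure with arbitrarily small loss per pixel.

## IV. Model Complexity

A codec may have far more than $2^{R_Y(\delta)}$ distinguishable codewords. Bound (1) uses all of them and Proposition 2 does not. The next result shows that small networks cannot always use them, even if the networks are tailored to the codec and have arbitrary depth and real weights. Let $V(t,\delta)=\sum_{i\le\delta}\binom ti$.

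**Proposition 3** [Size Threshold]. *There is an absolute constant $c$ such that, for all integers $t\ge2$ and $0\le\delta\le t/2$, some regular codec on $\mathbb R^t$ has the following properties. Its codewords all have $t$ bits, and it reproduces every binary image with at most $\delta$ flipped pixels. For every $1\le k\le t-1$ and $X$ uniform on $\{0,1\}^k$:*

*(a) Some sandwich of size $O(t\,2^{k/2})$ reproduces $X$ exactly.*

*(b) For every sandwich of size $W$ and every integer $0\le u\le k$, the output thresholded at $1/2$ differs from $X$ in at most $u$ places with probability at most*
$$\frac{V(k,u)}{2^k}\Big(\frac{6\cdot2^t}{V(t,\delta)}+cW^2t\Big).$$

*Proof.* See Section VI-D. ∎

Let $Y$ be uniform on $\{0,1\}^t$ with Hamming distortion. The codec passes $(Y,\delta,t)$ with tolerance 0. With $h_2$ the binary entropy, $C_Y(\delta)=R_Y(\delta)=t(1-h_2(\delta/t))$ and $2^t/V(t,\delta)\le(t+1)2^{R_Y(\delta)}$. Propositions 2 and 3 thus give the smallest size that recovers $X$ with probability $1/2$, for fixed $\epsilon>0$ and large $t$:

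| Bits carried | Smallest sandwich |
|---|---|
| $k\le R_Y(\delta)-\epsilon t$ | at most $t^2\,\mathrm{polylog}\,t$ |
| $R_Y(\delta)+\log(t+1)+5\le k\le t-1$ | between $\Omega(2^{k/2}/\sqrt t)$ and $O(t\,2^{k/2})$ |

For example, take $k=t-1$ and $\delta=\lfloor t/4\rfloor$. Then (1) promises vanishing distortion at a penalty of one bit. By (b) with $u$ a small multiple of $t$, every sandwich of size $2^{o(t)}$ has squared error per sample bounded away from zero.

## V. Discussion and Conclusion

For finite-state codecs, the optimality theorem of [1] holds with quasi-linear overhead. For general codecs it requires exponential size. What remains at polynomial size is a guarantee in terms of the codec's performance on its own source, and this guarantee needs no other knowledge of the codec.

The results have limits. The networks are constructed, and we do not show that gradient descent finds them. We bound the overhead above $W^*$, which can itself be large. The constants in Proposition 2 grow quickly with the tile alphabet and with $1/\epsilon$, and the accuracy asked of the inpainter is high. The codec of Proposition 3 has an exponentially long description, and we leave open the size of the best sandwich for codecs that are themselves small circuits.

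## VI. Supplementary Material

### A. Realizing the Outer Codec (Suppl. to Sec. II)

*Proof of Lemma 1.* By inner regularity, choose a compact subset $K_j$ of the cell with label $j$, for each $j$, so that $\Pr\{X\in\bigcup_jK_j\}\ge1-\kappa$. These finitely many sets are at mutual $\ell_1$ distance at least $3\zeta$ for some $\zeta>0$. Let $N_j\subset K_j$ be a finite $\zeta$-net. The network
$$\phi_j(x)=\min\Big\{1,\sum_{z\in N_j}\mathrm{ReLU}\big(2-\|x-z\|_1/\zeta\big)\Big\}$$
equals 1 on $K_j$ and 0 on the other sets. Let $f_0$ be the sum over $j$ of $\phi_j$ times the digit vector of $j$. Let $g_0$ be a table on binary inputs that returns a fixed outer reconstruction on non-labels. ∎

### B. Finite-State Codecs (Suppl. to Sec. III-A)

*Proof of Proposition 1.* Let $F(l)$ be the number of index strings with codelength at most $l$. We build an injective map from an initial segment of the positive integers into index strings. Codelength will be nondecreasing along the segment, and the number $\tilde F(l)$ of integers with codelength at most $l$ will satisfy
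$$(1-\kappa)F(l)\le\tilde F(l)\le F(l)\quad\text{for all }l.\tag{3}$$

*Truncated sums.* Put $h=S(tL+1)$ and $P=\lceil\log(2thM/\kappa)\rceil$. Let $\langle z\rangle$ be the integer $z$ with all but its $P$ leading binary digits set to zero. The *thresholds* of a list of nonnegative integers $z_1,z_2,\dots$ are $A_0=0$ and $A_i=\langle A_{i-1}+z_i\rangle$. By induction,
$$0\le A_i-A_{i-1}\le z_i,\qquad A_i\ge(1-2^{1-P})^i(z_1+\dots+z_i).\tag{4}$$

*The map.* Arrange the tiles as the leaves of a balanced binary tree, and let node $v$ cover $t_v$ tiles. Let $N_v(s,s',l)$ count the index strings on these tiles that take the machine from state $s$ to state $s'$ while emitting $l$ bits. We define a number $\tilde N_v(s,s',l)$ and an injection of $\{0,\dots,\tilde N_v(s,s',l)-1\}$ into those strings.

At a leaf, take $\tilde N_v=N_v$ and any bijection. At a node with children $v',v''$, list the at most $h$ products
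$$\tilde N_{v'}(s,s'',l')\,\tilde N_{v''}(s'',s',l-l')$$
over the pairs $(s'',l')$, and let $\tilde N_v(s,s',l)$ be the last threshold. Given $x$, find $i$ with $A_{i-1}\le x<A_i$. By (4), $x-A_{i-1}$ is smaller than the $i$th product. Divide it by the second factor of that product, and pass the quotient to $v'$ and the remainder to $v''$. This is injective. By (4) and induction,
$$\tilde N_v\ge(1-2^{1-P})^{h(t_v-1)}N_v .$$

Above the root, list the numbers $\tilde N_{\rm root}(s_0,s',l)$ in order of increasing $l$, where $s_0$ is the initial state. Given a positive integer $j$, locate $j-1$ among their thresholds and pass the offset to the root. Then $\tilde F(l)\ge(1-2^{1-P})^{ht}F(l)\ge(1-\kappa)F(l)$, which proves (3).

*Size.* Each count is stored as a $P$-bit mantissa and an exponent. At node $v$, the children's tables have $O(S^2t_vL)$ entries. Multiplexers select the entries for $s$ and $s'$, and a barrel shifter aligns them by $l$. All products and thresholds are then computed with polylogarithmically many gates per entry.

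The integer $x$ has $O(t_v\log M)$ digits. Since $x\ge A_i$ exactly when $\langle x\rangle\ge A_i$, the comparisons involve only short numbers. The only long operations are one subtraction, a constant number of shifts, and one division by a $P$-bit mantissa. So node $v$ costs $S^2t_vL\,\mathrm{polylog}(tSLM/\kappa)$ gates, and $\sum_vt_v=O(t\log 2t)$. Each leaf needs a table with $SM$ entries.

The inverse map first runs the state machine on the received indices. It then passes up the tree, recomputing the thresholds and replacing each division and subtraction by a multiplication and an addition. Its cost is the same.

Finally, $f$ converts each tile index to a fixed point of its cell. The network $g$ detects a tile reconstruction $z$ exactly by $\mathrm{ReLU}(1-\|\hat y-z\|_1/\zeta)$ for small $\zeta$. These steps cost $O(M(b+\log M))$ weights per tile. Composing with $f_0$ and $g_0$ gives the stated size.

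*Part (a).* Labels beyond the segment are replaced by 1. The law of $J$ is nonincreasing, so (3) gives $\Pr\{\tilde F(l)<J\le F(l)\}\le\kappa$ for every $l$. With $l=tL$, this shows that the label is replaced with probability at most $\kappa$. The expected codelength of the transmitted string is at most
$$\sum_{l=0}^{tL-1}\Pr\{J>\tilde F(l)\}\le\sum_{l=0}^{tL-1}\Pr\{J>F(l)\}+\kappa tL=E\ell_J+\kappa tL .$$
Failure of $f_0$ adds at most $\kappa tL$ to the rate. The input to $g_0$ is always binary, so each of the two kinds of failure adds at most $\kappa d_{\max}$ to the distortion. By rearrangement, $E\ell_J=\min_\pi\sum_kp(k)|\gamma(\pi(k))|$, and this sum equals $H(p)+D(p\|q_\pi)$. Also $H(p)\le R$.

*Part (b).* Take $\alpha^*=\alpha\circ f$ and $\beta^*=g\circ\beta$, and use the same rearrangement.

*Part (c).* Let $\Lambda$ be the outer codelength and $J'<2^{\Lambda+1}$ the bitstream label. Then $2J'\le M^{(1-\theta)t}$. By (3) and $\kappa\le1/2$, the label $J'$ lies in the segment and is sent with at most $\ell_{2J'}$ bits.

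By the Loomis–Whitney inequality [19], any set of $j$ index strings has a projection, omitting one tile, with at least $j^{1-1/t}$ elements. Letting that tile vary gives at least $Mj^{1-1/t}$ strings and raises the largest codelength by at most $L'$. While $j\le M^{(1-\theta)t}$, this multiplies the size of the set by at least $M^\theta$. Starting from the $J$ shortest strings and iterating,
$$\ell_{2J'}\le\ell_J+L'\Big\lceil\frac{\log^+(2J'/J)}{\theta\log M}\Big\rceil .$$
The rank of index $k$ is at most $1/p(k)$, so Jensen's and Kraft's inequalities give $E\log^+(J2^{-\Lambda})\le\log(1+E[J2^{-\Lambda}])\le1$. Comparing $p$ with the law proportional to $1/j$ gives $E\log J\ge H(p)-\log(1+t\ln M)$. Hence
$$E\log^+(2J'/J)\le2+E[\Lambda-\log J]+1\le R-H(p)+3+\log(1+t\ln M).\qquad∎$$

### C. Arbitrary Codecs (Suppl. to Sec. III-B)

We use three standard facts.

- A sum of $w$ terms in an interval of length $B$, either independent or sampled without replacement, deviates from its mean by $\tau w$ on a given side with probability at most $e^{-2\tau^2w/B^2}$ [20].
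- A function of $w$ independent variables, each of which can change it by at most 2, exceeds its mean by $z$ with probability at most $e^{-z^2/(2w)}$ [21].
- A polynomial of degree less than $n-2e$ over a finite field can be recovered in polynomial time from its values at $n$ points, if at most $e$ of them are wrong [22].

In this subsection, constants and $o(1)$ terms depend only on $\mathcal B,\hat{\mathcal B},\rho,\epsilon$. We first build a modem for one benchmark.

**Lemma 3.** *There is $c_0>0$ such that the following holds for large $t$. Let $Y$ have an inpainter of size $W_Y$, and let $1\le k\le C_Y(\delta+\epsilon t)-\epsilon t/2$. There is a random pair of circuits, a modulator and a demodulator, of size $t\,\mathrm{polylog}(t)(W_Y+t)$. The modulator maps a $k$-bit message to an image $Y^\circ\in\mathcal B^t$ and a flag. For every fixed message and every map $T:\mathcal B^t\to\hat{\mathcal B}^t$:*

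*(i) The laws of $Y^\circ$ and $Y$ are within $1/t$ in total variation.*

*(ii) The flag is raised with probability at least $c_0$.*

*(iii) The probability that the flag is raised, $\rho(Y^\circ,T(Y^\circ))\le\delta$, and the demodulator does not recover the message from $T(Y^\circ)$ is $o(1)$.*

*Proof.* We paint the image in short random windows. Given the earlier windows, the tiles of a window are nearly independent, so a code for independent tiles applies. A rejection step removes the remaining error in distribution. Because the image is then nearly independent of the windows, $T$ cannot concentrate its distortion on any one of them.

*Scores.* Let $\Phi(\delta)$ be the maximum in (2). It is concave and nondecreasing, with values in $[0,t\log M]$. Let $\lambda$ be a supergradient of $\Phi$ at $\delta'=\delta+\epsilon t$. Then $0\le\lambda\le(\log M)/\epsilon$, and every joint law of $(Y,\hat Y)$ satisfies
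$$\sum_iH(Y_i\mid\hat Y_i)-\lambda E\rho(Y,\hat Y)\le\Phi(\delta')-\lambda\delta'.\tag{5}$$
Put $B=1+(\max\rho)(\log M)/\epsilon$, with the maximum taken over single tiles. Fix a power of two $\tau\le\epsilon/(45+10B)$.

For laws $Q$ on $\hat{\mathcal B}$ and $\nu$ on $\mathcal B$, define
$$\psi_Q(y)=-\log\sum_{\hat y}Q(\hat y)2^{-\lambda\rho(y,\hat y)}\in[0,B-1],\qquad G(\nu)=\min_QE_\nu\psi_Q .$$
The function $G$ is $B$-Lipschitz in total variation. Let $Q$ attain the minimum. Differentiating towards the point mass at $\hat y$ gives the usual optimality condition [23],
$$\sum_y\nu(y)2^{\psi_Q(y)-\lambda\rho(y,\hat y)}\le1\quad\text{for every }\hat y.\tag{6}$$
Also, $Q(\hat y)2^{\psi_Q(y)-\lambda\rho(y,\hat y)}$ is a channel from $y$ to $\hat y$. Under input $\nu$, its mutual information $I$ is at most its mean divergence from $Q$, so
$$I+\lambda E\rho\le G(\nu).\tag{7}$$

We make these quantities finite as follows. Round $\nu$ to a fixed fine grid of laws and take the minimizer $Q$ for that grid point. Let $\varphi_\nu$ be $\psi_Q-\tau$ rounded down to a multiple of $\tau$. Let $\rho'$ be $\lambda\rho$ rounded up to a multiple of $\tau$. The *score* is $\sigma_\nu(y,\hat y)=\varphi_\nu(y)-\rho'(y,\hat y)$. If the grid is fine enough, the factor $2^{-\tau}$ absorbs the change in (6). Thus, for all $\nu$ and $\hat y$,
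$$|\sigma_\nu|\le B,\qquad\sum_y\nu(y)2^{\sigma_\nu(y,\hat y)}\le1,\qquad E_\nu\varphi_\nu\ge G(\nu)-2\tau.\tag{8}$$

*Windows.* Let $w=\lceil\log^2t\rceil$ and $s=\lceil2\log w\rceil$, and let $\mathbb F$ be the field with $2^s$ elements. Draw a uniformly random order $\pi$ of the tiles and cut it into windows of $w$ tiles. The last window may be shorter. The *past* of a window consists of $\pi$ and the contents of the earlier windows.

Given its past, let $P_j$ be the law of window $j$ obtained by sampling from the inpainter one tile after another. For a tile $i$ in the window, let $\nu_i$ be the inpainter's answer given the earlier windows only. Let $\Pi_j=\prod_i\nu_i$, and let $\theta_j$ be the total variation distance between $P_j$ and $\Pi_j$.

The modulator will draw each window from $P_j$. Call the resulting law of order and image the *actual* law. In the *ideal* law, the image is $Y$ and is independent of $\pi$. Coupling tile by tile shows that these laws are within $t\cdot t^{-2}=1/t$, which will give (i). We claim that, under the actual law,
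$$E\sum_j\theta_j^2=O(w),\qquad E\sum_{i=1}^tG(\nu_i)\ge C_Y(\delta')+\lambda\delta-O(1).\tag{9}$$

First take the ideal law and exact conditional distributions. Let
$$h_l=H\big(Y_{\pi(l)}\mid\pi,Y_{\pi(1)},\dots,Y_{\pi(l-1)}\big).$$
By the symmetry of $\pi$, these numbers are nonincreasing. For a window occupying places $u+1,\dots,u'$ of the order,
$$E\,D(P_j\|\Pi_j)=\sum_{l=u+1}^{u'}(h_{u+1}-h_l)\le w(h_{u+1}-h_{u'}).$$
The sum over windows is at most $w\log M$, and Pinsker's inequality gives the first bound. This is the pinning argument of [12, Lemma 10].

For the second bound, let $U_i$ be the past of the window containing tile $i$. Draw $\hat Y_i$ from $Y_i$ through the channel of (7) for $\nu_i$. Then
$$EG(\nu_i)\ge H(Y_i\mid U_i)-H(Y_i\mid\hat Y_i)+\lambda E\rho(Y_i,\hat Y_i).$$
By the chain rule, $\sum_iH(Y_i\mid U_i)\ge H(Y)$. Summing and applying (5) gives $E\sum_iG(\nu_i)\ge C_Y(\delta')+\lambda\delta'$.

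Using the inpainter in place of exact conditionals moves each $P_j$ and $\Pi_j$ by at most $w/t^2$, and the $\nu_i$ by at most $1/t$ in total, in mean total variation. Both sums in (9) are bounded by $O(t)$, so passing to the actual law changes their means by $O(1)$. This proves (9).

*Modulator.* Let $\bar\delta$ be a multiple of $\tau$ in $[\lambda\delta/t+3\tau,\ \lambda\delta/t+4\tau]$. In window $j$, compute
$$K_j=\sum_{i\text{ in window }j}E_{\nu_i}\varphi_{\nu_i}-w\bar\delta\ \le\ Bw,$$
and draw a *pilot* $\tilde y\sim P_j$. If the window is full and $K_j\ge3\tau w$, declare it *active* with probability $\min\{1,\Pi_j(\tilde y)/P_j(\tilde y)\}$. Fill every window that is not active with its pilot. In an active window, put
$$n_j=\lfloor(K_j-2\tau w)/s\rfloor,\qquad l_j=s\,(n_j-2\lceil\tau n_j\rceil-1).$$
For large $t$ we have $\tau w/(2s)\le n_j\le2^s$ and $l_j>0$. Then proceed as follows.

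1. Read the next $l_j$ message bits, padding with zeros if necessary. Use them as the coefficients of a polynomial over $\mathbb F$ with zero constant term and degree less than $n_j-2\lceil\tau n_j\rceil$. Let $z_1,\dots,z_{n_j}$ be its values at $n_j$ fixed distinct points.
2. Give each tile $i$ an independent uniform *position* $x_i\in\{1,\dots,n_j\}$ and independent *candidates* $\xi_i(e)\sim\nu_i$, one for each $e\in\mathbb F$.
3. For each $a\in\mathbb F$, form the *proposal* $y^a=(\xi_i(z_{x_i}+a))_i$. Accept it with probability $\min\{1,P_j(y^a)/\Pi_j(y^a)\}$.
4. Fill the window with the first accepted proposal. If there is none, which we call a *miss*, use the pilot.

Raise the flag if the $l_j$ of the active windows sum to at least $k$.

The order $\pi$ is wired into both circuits. Every other random choice compares a computed rational number with a uniform variable reserved for that choice, drawn once and stored in both circuits. The computed rationals have $\mathrm{polylog}\,t$ bits. Each stored variable can therefore be replaced by a rational with $\mathrm{polylog}\,t$ bits without changing any comparison.

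*Demodulator.* Given $\hat y$, process the windows in order. From the past, compute $K_j$, the pilot, and whether the window is active. In an active window, choose for each position $x$ the symbol $e$ that maximizes
$$\sum_{i:\,x_i=x}\sigma_{\nu_i}(\xi_i(e),\hat y_i).\tag{10}$$
Recover the polynomial from these symbols, allowing $\lceil\tau n_j\rceil$ errors, and discard its constant term $a$. Rerun the modulator on the recovered bits to obtain the exact contents of the window, which the next window needs.

Each window takes $O(w2^s)$ calls to the inpainter, polylogarithmic arithmetic, and one shift of the message. This gives the stated size.

*Proof of (i).* Condition on $\pi$ and on the randomness of the earlier windows. For any values of the positions, the variables $y_i^a$ are a reindexing of the candidates. So the proposals are independent with law $\Pi_j$, and they are independent of the positions. Given that the window is active, the pilot has law $\min\{P_j,\Pi_j\}/(1-\theta_j)$. The first accepted proposal has the same law, and a miss is independent of the pilot. Replacing the pilot therefore does not change the law of the window, which is $P_j$.

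*Proof of (ii).* Define $l_j$ as above for full windows with $K_j\ge3\tau w$, and set $l_j=0$ otherwise. For large $t$, every full window has $K_j-(3+2B)\tau w\le l_j\le Bw$. A window with $l_j>0$ is active with probability $1-\theta_j$. By (9) and Cauchy–Schwarz, $E\sum_j\theta_j=O(\sqrt t)$. By (8) and (9), the sum of $K_j$ over full windows has mean at least $C_Y(\delta')-6\tau t-O(w)$. The mean number of bits embedded is thus at least
$$C_Y(\delta')-(9+2B)\tau t-O(w\sqrt t)\ \ge\ k+\epsilon t/4 .$$
This number never exceeds $Bt$, so it reaches $k$ with probability at least $c_0=\epsilon/(4B)$.

*Proof of (iii).* We first exclude three events.

The first is a miss in some window. Since $(1-\theta)\theta^{u}\le1/(u+1)$ on $[0,1]$, its probability is at most
$$E\sum_j(1-\theta_j)\theta_j^{2^s}\le\frac{E\sum_j\theta_j^2}{2^s-1}=O(1/w).$$

The second is that $\rho(Y^\circ,T(Y^\circ))\le\delta$ while $\rho'$ sums to more than $w(\bar\delta-\tau)$ on some full window. Here the average of $\rho'$ over the image is at most $\bar\delta-2\tau$. Under the ideal law, a window is a uniform sample of tiles, independent of the image. So this event has actual probability at most $te^{-2\tau^2w/B^2}+1/t$.

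The third is that $\sum_i\varphi_{\nu_i}(y^a_i)$ falls more than $\tau w$ below its mean for some proposal in some window. Its probability is at most $t2^se^{-2\tau^2w/B^2}$.

If the distortion is at most $\delta$ and none of these events occurs, every active window holds a proposal whose total score against $\hat y=T(Y^\circ)$ is at least $K_j$. It remains to show that such a proposal is decoded.

Fix $j$ and $a$. To avoid conditioning on rejections, consider a modified run in which window $j$, if active, is filled with $y^a$ regardless of the acceptance tests. Condition on $\pi$, the stored variables of all other windows, the pilot and activation of window $j$, and $y^a$. Later windows depend on window $j$ only through its contents and the number of bits it consumed. So the conditioning fixes the whole image and hence $\hat y$. The positions and the other proposals remain independent with their original laws.

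Suppose the window is active and the total score of $y^a$ is at least $K_j$. Put $\mu=w/n_j\ge s/B$. At position $x$, the sum (10) for the correct symbol $z_x+a$ has mean at least $K_j/n_j\ge s+2\tau\mu$ and variance at most $B^2\mu$. It is therefore below $s+\tau\mu$ with probability at most $B^2/(\tau^2\mu)$. By (8) and Markov's inequality, the sum for any one wrong symbol reaches $s+\tau\mu$ with probability at most $2^{-s-\tau\mu}$.

Call a position *bad* if the correct symbol is not the unique maximizer. For large $t$, each position is bad with probability at most $B^2/(\tau^2\mu)+2^{-\tau\mu}\le\tau/2$. The number of bad positions is a function of the $w$ independent variables $(x_i,(y_i^{a'})_{a'\ne a})$, and each of them affects at most two positions. So more than $\tau n_j$ positions are bad with probability at most
$$\exp\big(-\tau^2n_j^2/(8w)\big)=\exp\big(-\Omega(w/s^2)\big),$$
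which is smaller than every fixed power of $1/t$.

The real run coincides with the modified run whenever $y^a$ is the first accepted proposal of window $j$. A union bound over the at most $t2^s$ pairs $(j,a)$ thus excludes a fourth event of probability $o(1)$. Outside the four events, distortion at most $\delta$ implies that every window is decoded correctly from the correct past. Induction over the windows proves (iii). ∎

*Proof of Proposition 2.* Put $k_j=\lfloor C_{Y^j}(\delta_j+\epsilon t)-\epsilon t\rfloor$ and discard benchmarks with $k_j<0$. For each remaining benchmark, draw $N_1$ independent copies of the modem of Lemma 3. Give each copy an independent uniform *tag* of $\lceil2\log t\rceil$ bits. Its message is its tag followed by the label $J$, written with $k_j+1$ digits. Lemma 3 allows this length for large $t$.

The pre-processor reads the outer codelength $l=\lfloor\log J\rfloor$ and selects a benchmark $j$ attaining $\Delta(l)$. It outputs the image of the first copy for $j$ that raises its flag. The post-processor runs all the demodulators and passes to $g_0$ the label from the first one whose output begins with its own tag. Both use a fixed default if no copy qualifies. Tiles are converted to and from bits as in Section VI-B.

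Fix an inner codec and a label, and let $T=\beta\circ\alpha$. Say that the label *fails* if it is not delivered or if more than $r_j$ bits are used. By Lemma 3 and the benchmark, this has probability at most
$$(1-c_0)^{N_1}+N_1\big(\eta+1/t+o(1)\big)+NN_1^2/t^2 .$$
The last term covers false tags: the output of one copy's demodulator on another copy's compressed image is independent of the first copy's tag. Choose $N_1$, then $\eta$, and then $t$ large, so that the bound is at most $\epsilon^2$.

By Markov's inequality, with probability at least $1-\epsilon$ over the draw, the failing labels have total probability at most $\epsilon$ under the source. Outside these labels and the failures of $f_0$, the sandwich outputs $\beta^*(\alpha^*(X))$ using at most $r_j=l+\Delta(l)$ bits. Otherwise it uses at most $\ell_{\max}$ bits and has distortion at most $d_{\max}$. ∎

*Proof of Lemma 2.* The upper bound follows from $H(Y\mid\hat Y)\le\sum_iH(Y_i\mid\hat Y_i)$. For the lower bound, take a maximizer in (2) and apply its channels from $Y_i$ to $\hat Y_i$ independently. The distortion is unchanged, and
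$$I(Y;\hat Y)\le\sum_iI(Y_i;\hat Y_i)=C_Y(\delta)+\sum_iH(Y_i)-H(Y).$$
For a stationary field, let $e_a$ be the entropy per pixel of a cube of side $2^a$. By subadditivity, $e_a$ decreases to a limit $e_\infty$. For tiles of side $2^a$, $\sum_iH(Y_i)-H(Y)\le m(e_a-e_\infty)$, which is at most $\epsilon m$ once $a$ is large. ∎

### D. The Size Threshold (Suppl. to Sec. IV)

*Proof of Proposition 3.* Let $\alpha$ threshold each pixel at $1/2$, and let $\gamma$ send the resulting $t$ bits. This codec is regular. For each $y\in\{0,1\}^t$, draw $\beta(y)$ independently and uniformly from the Hamming ball of radius $\delta$ about $y$. We show that (a) fails with probability less than $3/4$ and that (b) fails with probability less than $1/4$.

*Part (a).* Write $V=V(t,\delta)$. A given binary image lies outside the range of $\beta$ with probability $(1-1/V)^V\le1/e$. By Markov's inequality, the range has at least $2^{t-1}$ elements except with probability $2/e<3/4$. In that case it contains $2^k$ images with distinct prefixes of length $k+1$. Let $f$ map the source words to preimages of these images, and let $g$ recover the word from the prefix.

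Each network must compute at most $t$ Boolean functions of at most $k+1$ bits. We use bit extraction, as in [17]. Split the input into two halves and compute the indicators of all values of each half, using $O(k2^{k/2})$ weights. For each function, the first indicators select an integer whose $O(2^{k/2})$ digits list the answers for all values of the second half. The leading digit of an integer $0\le z<2^{i+1}$ is $\mathrm{ReLU}(z-2^i+1)-\mathrm{ReLU}(z-2^i)$, so the digits can be peeled off with $O(1)$ weights each. The second indicators select the required digit. The total size is $O(t2^{k/2})$.

*Part (b).* A sandwich matters only through the map $\bar f=\alpha\circ f$ on $\{0,1\}^k$ and the thresholded map $\bar g$ on $\{0,1\}^t$. Fix these maps and $u$, and let $d_H$ be Hamming distance. The variables
$$Z_y=\frac{\#\{x:\ \bar f(x)=y,\ d_H(x,\bar g(\beta(y)))\le u\}}{V(k,u)}$$
are independent and lie in $[0,1]$. The probability in (b) equals $2^{-k}V(k,u)\sum_yZ_y$. Each $\beta(y)$ takes any given value with probability at most $1/V$, so
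$$E\sum_yZ_y\le\frac1V\sum_{\hat y}\frac{\#\{x:\ d_H(x,\bar g(\hat y))\le u\}}{V(k,u)}=\frac{2^t}V .$$
The Chernoff bound gives $\Pr\{\sum_yZ_y\ge z\}\le2^{-z}$ whenever $z$ is at least six times the mean. Hence this pair $(\bar f,\bar g)$ violates (b) with probability at most $2^{-cW^2t}$.

It remains to count the pairs. We may assume $W\le2^t$, since otherwise (b) is trivial. There are $2^{O(Wt)}$ architectures of size $W$. Fix one. We use Warren's theorem in the form given in [16]: $N\ge W$ polynomials of degree at most $D$ in $W$ real variables have at most $(8eDN/W)^W$ sign patterns.

Go through the units in topological order. Suppose the signs of all earlier units are fixed on each of the at most $2^t$ binary inputs. Then the affine part of the next unit is, on each input, a polynomial of degree at most $W$ in the weights. So each unit, and each final thresholding, multiplies the number of patterns by at most $(8e2^t)^W$. There are therefore at most $2^{c'W^2t}$ pairs $(\bar f,\bar g)$, for an absolute constant $c'$.

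A union bound over the pairs and over $k$, $u$, and $W$ bounds the probability that (b) fails by $t^2\sum_{W\ge1}2^{(c'-c)W^2t}$. This is less than $1/4$ when $c$ is large enough. ∎
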